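\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Covert Communications on Flow-Controlled Packet Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Jack sends packets to Steve through an exponential server of rate $\mu$. A relay, Alice, delays the packets in order to signal to Bob, who times the departures and shares a secret key with her, while a warden, Willie, watches the link. If Jack's traffic is Poisson, Alice is known to achieve a positive covert rate. We show that this depends on Jack's not reacting to her delays. We let Jack, whose peak rate is $\lambda$, respond to acknowledgments, which Alice and Willie can see but not alter, and we consider two scenarios. In the first, Jack has a bounded window, adapted by any rule that is driven by acknowledgments and timers and does not stall. Then the number of bits that Alice can send covertly and reliably in time $T$ is $\Theta(\sqrt{\lambda T})$. In the second, $\lambda<\mu$, acknowledgments are instantaneous, and Jack's rate is any nonincreasing function of the number of unacknowledged packets. Then the number of covert bits is $\Theta(\min\{\lambda T,\sqrt{\lambda T}/s\})$, uniformly over all such functions, where $s$ is the fraction by which Jack's mean rate falls below $\lambda$. For a sliding window of $W$ packets, $s$ is of order $(\lambda/\mu)^W$, and the law also holds with any fixed acknowledgment delay. The covert rate then rises from zero to the full timing capacity $\lambda\ln(\mu/\lambda)$ as $W$ crosses $\frac12\log_{\mu/\lambda}(\lambda T)+\mathcal{O}(1)$.
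\end{abstract}

\section{Introduction}

Encryption hides what is said, but it does not hide that something was said. Covert communication asks how much can be sent when an adversary must remain unsure that a transmission took place. On Gaussian channels and on a broad class of discrete memoryless channels the answer is a square root law: $n$ channel uses carry on the order of $\sqrt n$ covert bits~\cite{bash,bloch,wang}.

Packet timing has been a notable exception. Anantharam and Verd\'u~\cite{av} showed that an exponential server of rate $\mu$, operated at throughput $\lambda$, has timing capacity $\lambda\ln(\mu/\lambda)$, and that Poisson codewords achieve it. Soltani, Goeckel, Towsley and Houmansadr~\cite{poisson} observed that such codewords look exactly like innocent Poisson traffic. Their relay first collects on the order of $\sqrt{\lambda T}$ packets and then uses this backlog to send on the order of $\lambda T$ covert bits. The approach extends to renewal traffic~\cite{renewal} and to flow fingerprinting~\cite{finger}. Mukherjee and Ulukus~\cite{mu} obtained positive covert rates for a transmitter who generates her own packets, and Ezzeddine~\cite{ezz} studied timing stegocodes in which the embedding is done by a queue. Square root laws are known in packet systems for the insertion of extra packets or jobs~\cite{poisson,insertion,jiang,sahithi}. Timing channels over TCP have also been designed and tested~\cite{luo,sellke}.

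The positive-rate theorems assume an open-loop source, whose transmissions do not depend on what happens to its earlier packets. Transport protocols, however, wait for acknowledgments. A source with a window of $W$ packets stops before a relay can collect more than $W$ of them, and even one withheld packet slows it down. To our knowledge, the limits of covert timing have not been determined for such sources.

In this paper, we close the loop in the timing model of~\cite{poisson}. Jack sends packets to Steve at a rate that responds to acknowledgments. Alice may delay the packets, Bob observes their departures from the server, and Willie observes both Alice's output and the departures. We consider two scenarios.

In the first scenario, Jack has a bounded window. It may be adapted by any rule that depends on acknowledgments, timers and exogenous congestion marks, provided that he sends at full rate when everything has been acknowledged. We prove (Theorem~\ref{t1}) that the optimal number of covert bits is $\Theta(\sqrt{\lambda T})$ for every such rule. Thus no scheme achieves a positive covert rate, whatever the length of the key.

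In the second scenario, we determine how the square root law turns into the linear law of~\cite{poisson} as flow control is relaxed. Here $\lambda<\mu$, and Jack's rate is a nonincreasing function of the number of unacknowledged packets. With instantaneous acknowledgments, let $s$ be the fraction by which his mean rate falls below his peak rate $\lambda$. We prove (Theorem~\ref{t2}) that the optimal number of covert bits is
\[
\Theta\Big(\min\Big\{\lambda T,\ \frac{\sqrt{\lambda T}}{s}\Big\}\Big),
\]
with constants that do not depend on the rate function. For sliding windows, the same law holds with any fixed acknowledgment delay. When $s\sqrt{\lambda T}\to0$, the covert rate tends to the full timing capacity (Theorem~\ref{t3}). This includes sources that are throttled almost $\sqrt{\lambda T}$ times during the transmission, so Alice must reproduce the throttling that Willie expects to see.

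The converses rest on one quantity, the time for which the server idles while Alice holds a packet. Each second of it gives Bob at most $\mu$ nats and leaves a deficit that Willie can measure. The constructions rest on a way for Alice to imitate Jack exactly while she holds packets. We use point-process likelihoods as in~\cite{sv}, a change of measure as in~\cite{ppv}, and a version of the second-class particle of interacting particle systems~\cite{liggett}. Our modulator uses the reversibility of a finite queue~\cite{burke,kelly}. The idea of embedding by a queue appears in~\cite{ezz}, and that of buffering before transmitting is from~\cite{poisson}.

Section~\ref{model} gives the model and the metrics. Sections~\ref{sc1} and~\ref{sc2} treat the two scenarios, and Section~\ref{concl} concludes.

\section{System Model and Metrics}\label{model}

\subsection{System Model}

Let $A(t)$, $X(t)$ and $Y(t)$ count the packets that Jack has sent, that Alice has released, and that have left the server by time $t$. They vanish for $t\le0$, and $Y\le X\le A$. Alice's backlog is $q=A-X$ and the queue length is $j=X-Y$. The server has a Poisson clock $S$ of rate $\mu$, and a packet departs at a point $t$ of $S$ if $j(t-)>0$.

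Each departure generates an acknowledgment. Jack follows a \emph{rule} $\Lambda_t(n)\in[0,\lambda]$, which is his sending rate at time $t$ if he has sent $n$ packets so far. That is, $A$ has intensity $\Lambda_t(A(t-))$. The rule is nonincreasing in $n$. It is a measurable function of $t$, $n$, the departure times before $t$, and an independent random element $\xi$ known to Alice and Willie. For example, $\xi$ may be a sequence of congestion marks set elsewhere in the network.

In Scenario~1, $\mu>0$ is arbitrary, and for some integer $W\ge1$ and some $R\ge0$,
\begin{align}
\Lambda_t\big(Y(t-)+W\big)&=0,\label{win}\\
\Lambda_t\big(Y(t-)\big)&=\lambda\quad\text{if no departure occurs in }[t-R,t).\label{live}
\end{align}
Condition~\eqref{win} bounds the window. Condition~\eqref{live} says that Jack does not stall once all acknowledgments have had time to return. An example is $\Lambda_t(n)=\lambda\one\{n<Y((t-R)-)+W_t\}$, where $W_t\in[1,W]$ follows additive increase and multiplicative decrease in response to the acknowledgments and marks.

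In Scenario~2, $\rho=\lambda/\mu<1$ and
\[
\Lambda_t(n)=\lambda f\big(n-Y((t-R)-)\big),
\]
where $f:\mathbb{Z}\to[0,1]$ is nonincreasing and $f(0)=1$. Then~\eqref{live} holds. Define
\begin{equation}\label{sdef}
h_n=\sum_{k\ge0}\rho^k\prod_{i=n}^{n+k-1}f(i),\qquad
\pi_n=\frac{\rho^n}{h_0}\prod_{i=0}^{n-1}f(i),\qquad
s=\sum_{n\ge0}\pi_n\big(1-f(n)\big).
\end{equation}
If $R=0$ and Alice is absent, $\pi$ is the stationary law of the queue, and Jack's mean rate is $(1-s)\lambda$. We use the same parameter $s$ when $R>0$. The Poisson source of~\cite{poisson} has $f\equiv1$ and $s=0$; we set $1/0=\infty$. A \emph{sliding window} has $f(n)=\one\{n<W\}$, and then
\begin{equation}\label{swin}
s=\frac{(1-\rho)\rho^W}{1-\rho^{W+1}}.
\end{equation}

Alice has a message that is uniform on $\{1,\dots,M\}$. She shares with Bob an independent secret key of unlimited length. She releases packets in order, as a causal function of the message, the key, private randomness, $\xi$, $A$ and $Y$. She cannot insert or drop packets, or alter acknowledgments. Our constructions use $Y$ and $\xi$ only to evaluate the current rule, so they need no acknowledgment earlier than Jack does. Bob decodes from the key and from $Y$ on $[0,T]$.

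\subsection{Hypothesis Testing}

Willie knows the rule and Alice's scheme, but not the key. His \emph{record} consists of $\xi$ and of $(X,Y)$ on $[0,T]$. Under $H_0$, Alice forwards every packet at once, so that $X=A$. Under $H_1$, she runs her scheme. We write $\Pp_0$ and $\Pp_1$ for the two probability laws, and $\Pp_{FA}$ and $\Pp_{MD}$ for Willie's probabilities of false alarm and missed detection.

\subsection{Covertness}

A scheme is \emph{$\epsilon$-covert} if $\Pp_{FA}+\Pp_{MD}\ge1-\epsilon$ for every test. Equivalently, the two laws of the record are within total variation distance $\epsilon$.

\subsection{Reliability}

A scheme is \emph{$\zeta$-reliable} if Bob errs with probability at most $\zeta$. We fix $\epsilon,\zeta>0$ with $\epsilon+\zeta<1$ and put $\delta=(1-\epsilon-\zeta)/3$. Let $M^*(T)$ be the largest $M$ for which an $\epsilon$-covert and $\zeta$-reliable scheme exists.

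In all lemmas, facts and proofs, time is scaled so that $\lambda=1$. We use standard properties of point processes with bounded intensities~\cite{bremaud}. In particular, the density of a trajectory is the product of the intensities at its points, multiplied by $\exp(-\int\text{total intensity})$.

\section{Covert Timing under a Bounded Window (Scenario 1)}\label{sc1}

We begin with three lemmas that serve both scenarios. Define the \emph{withheld time}
\[
V=\int_0^T\one\{j(t)=0,\ q(t)>0\}\,dt .
\]
The first lemma says that a warden who can bound $V$ can bound Alice's throughput.

\begin{lem}\label{l1}
Consider an $\epsilon$-covert and $\zeta$-reliable scheme, and let $\sigma,z>0$. If a function $Z$ of the record satisfies $\Pp_0(Z>z)\le\delta$ and $\Pp_1(Z<\sigma\mu V-z)\le\delta$, then
\[
\ln M\le 2z/\sigma+\ln(1/\delta).
\]
\end{lem}

\begin{proof}
Fix $\xi$, the message, the key and Alice's private randomness. Then $X$ is a causal function of $(A,Y)$. Compare the densities of a trajectory of $(A,Y)$ under the two hypotheses. Jack's intensity is the same function of the trajectory in both. The departure intensity is $\mu\one\{A>Y\}$ under $H_0$ and $\mu\one\{X>Y\}$ under $H_1$. Hence the density under $H_1$ is either zero or $e^{\mu V}$ times the density under $H_0$. Under $H_0$, the trajectory is independent of the message and the key, so Bob is correct with probability at most $1/M$. Therefore, for every $\gamma$,
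\begin{equation}\label{com}
\Pp_1(\text{Bob is correct},\ \mu V\le\gamma)\le e^{\gamma}/M .
\end{equation}
Covertness gives $\Pp_1(Z>z)\le\epsilon+\delta$, so $\Pp_1(\mu V>2z/\sigma)\le\epsilon+2\delta$. For $\gamma=2z/\sigma$, the left side of~\eqref{com} is thus at least $1-\zeta-\epsilon-2\delta=\delta$.
\end{proof}

When Alice holds packets, Jack sends at rate $\Lambda_t(A)$, while Willie expects the rate $\Lambda_t(X)\ge\Lambda_t(A)$. Alice can supply the difference. In \emph{cover mode}, she forwards each arrival at once, and she also releases buffered packets at rate $\Lambda_t(X)-\Lambda_t(A)$. Here ``forward'' means that she releases her oldest packet when a new one arrives. The additional rate is zero when her buffer is empty, so cover mode is always feasible. Her total release intensity is $\Lambda_t(X)$. Hence, in cover mode, the record evolves exactly as under $H_0$, whatever her backlog.

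Our schemes leave cover mode only in slots chosen by the key. The \emph{past} of a slot consists of $\xi$, the message, and all events and key material of the earlier slots.

\begin{lem}\label{l2}
Suppose that each of $m$ consecutive slots is active with probability $p$, independently of its past, and that Alice is in cover mode outside the active slots. Suppose that, given any past, the law of the record in an active slot has $\chi^2$-divergence at most $\chi$ from its conditional law under $H_0$. Then the scheme is $p\sqrt{m\chi/2}$-covert.
\end{lem}

\begin{proof}
Given the past, the record in a slot has law $(1-p)Q_0+pQ$, where $Q_0$ is the conditional law under $H_0$ and $\chi^2(Q\|Q_0)\le\chi$. The relative entropy of this mixture from $Q_0$ is at most its $\chi^2$-divergence, which is at most $p^2\chi$. Since $Q_0$ depends only on the earlier record, convexity gives the same bound when we condition only on that record. The chain rule bounds the total relative entropy by $mp^2\chi$, and Pinsker's inequality completes the proof.
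\end{proof}

\begin{lem}\label{l3}
Suppose that~\eqref{live} holds, and that either~\eqref{win} holds or $\mu>1$. Then $\ln M^*(T)\ge c\sqrt T$ for $T\ge T_0$. The constants $c>0$ and $T_0$ depend only on $\mu,R,\epsilon,\zeta$ and, in the first case, on $W$.
\end{lem}

\begin{proof}
\textbf{Construction}: Use the slots $(i-1,i]$ for $1\le i\le m=\lfloor T\rfloor$, and let $p=\epsilon/\sqrt m$. The key contains independent Bernoulli$(p)$ activity bits $\tau_i$ and independent uniform signs $c_i(u)$, one for each slot and each message $u$. To send $u$, Alice releases nothing in slot $i$ if $\tau_i=1$ and $c_i(u)=1$. Otherwise she is in cover mode. Let $I_i$ indicate that slot $i$ contains no departure. Bob chooses the message with the largest score $\sum_i\tau_ic_i(u)I_i$.

\textbf{Analysis}: (\emph{Covertness}) The likelihood ratio of a silent slot with respect to $H_0$ is at most $e$. Hence $\chi\le e-1<2$, and Lemma~\ref{l2} gives $\epsilon$-covertness.

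(\emph{Reliability}) Call slot $i$ \emph{ready} if $j=0$ on $[i-1-R,i-1]$. If $j(i-1)>0$, Alice's action does not affect the law of $I_i$. If $j(i-1)=0$, silence forces $I_i=1$. In a ready slot, by~\eqref{live}, cover mode gives $I_i=0$ with probability $\alpha>0$, where $\alpha$ is the probability that independent exponential variables of rates $1$ and $\mu$ sum to at most $1$. Thus, for the true message,
\[
\E[\tau_ic_i(u)I_i\mid\text{past}]\ge\tfrac12p\alpha\,\one\{\text{slot $i$ is ready}\}.
\]
The release intensity never exceeds $1$. So $j$ is dominated pathwise by an $M/M/1$ queue with arrival rate $1$, which we truncate at $W$ if~\eqref{win} holds. This queue is positive recurrent and does not depend on the rule. By the ergodic theorem, there is $\alpha'>0$ such that at least $\alpha'm$ slots are ready with probability tending to one.

The martingale part of the true score has variance at most $mp$. Hence this score exceeds $\alpha''mp$ with probability tending to one, where $\alpha''=\alpha\alpha'/4$. With probability tending to one, at most $2mp$ slots are active. In that case Hoeffding's inequality shows that a given wrong message reaches the score $\alpha''mp$ with probability at most $\exp(-(\alpha'')^2mp/4)$. We may therefore take $M=\lfloor\exp((\alpha'')^2mp/8)\rfloor$, where $mp=\epsilon\sqrt m$.
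\end{proof}

\begin{thm}\label{t1}
Consider Scenario~1. There are positive constants $c,C,T_0$, depending only on $\lambda,\mu,W,R,\epsilon,\zeta$, such that for every rule satisfying~\eqref{win} and~\eqref{live} and every $T\ge T_0$,
\[
c\sqrt{\lambda T}\le\ln M^*(T)\le C\sqrt{\lambda T}.
\]
\end{thm}

\begin{proof}
\emph{(Achievability)} This is Lemma~\ref{l3}.

\emph{(Converse)} Willie uses a weighted packet count. To define the weights at time $t$, evaluate the rule $\Lambda_u$, $u>t$, as if no departure occurred after $t$. Consider a particle that moves from level $n$ to level $n+1$ at rate $\Lambda_u(n+1)$, and dies at level $n$ at rate $\Lambda_u(n)-\Lambda_u(n+1)$. It describes a backlog of one packet in cover mode. For $n\ge Y(t)$, let $g_t(n)$ be the probability that the particle, started from level $n$ at time $t$, survives for an independent exponential time of rate $\mu$.

Willie can compute $g_t$ from his record. Between departures, $g_t(n)$ is absolutely continuous in $t$ and satisfies, almost everywhere, the backward equation
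\begin{equation}\label{back}
\partial_tg_t(n)=\Lambda_t(n)g_t(n)-\Lambda_t(n+1)g_t(n+1)-\mu\big(1-g_t(n)\big).
\end{equation}

We first show that, for every rule and every history,
\begin{equation}\label{sigma}
1-g_t(Y(t))\ge\sigma:=e^{-(1+\mu)(R+1)}\,\frac{W^{1-W}}{W!}.
\end{equation}
Drive the particle by a unit-rate Poisson process whose points $u$ carry independent uniform labels $\upsilon\in(0,1)$. At level $n$, the particle moves if $\upsilon\le\Lambda_u(n+1)$ and dies if $\Lambda_u(n+1)<\upsilon\le\Lambda_u(n)$. Put $y=Y(t)$. For $u>t+R$ we have $\Lambda_u(y)=1$ and $\Lambda_u(y+W)=0$. Each point after $t+R$ therefore has a unique \emph{type} $i\in\{0,\dots,W-1\}$, defined by $\Lambda_u(y+i+1)<\upsilon\le\Lambda_u(y+i)$. Let $v_i$ be the mean number of points of type $i$ in $(t+R,t+R+1]$, so that $\sum_iv_i=1$.

Suppose that $(t,t+R]$ has no point, and that $(t+R,t+R+1]$ has exactly $W$ points, all of the same type $i$. Then the particle climbs from $y$ to $y+i$ and dies. This event has probability $e^{-R-1}\sum_iv_i^W/W!$, and $\sum_iv_i^W\ge W^{1-W}$ by convexity. The exponential time exceeds $R+1$ with probability $e^{-\mu(R+1)}$. This proves~\eqref{sigma}.

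Let $x_k$ be the release time of packet $k$. Willie's statistic is
\[
Z=\int_0^Tg_t(X(t))\,\Lambda_t(X(t))\,dt-\sum_{k=1}^{X(T)}g_{x_k}(k-1).
\]
Under $H_0$, it has mean zero and variance at most $T$. Under $H_1$, define
\[
\Phi_t=\sum_{n=X(t)}^{A(t)-1}g_t(n),\qquad D_t=\sum_{n=X(t)}^{A(t)-1}\big(1-g_t(n)\big).
\]
Both lie in $[0,W]$. An arrival adds $g_t(A(t-))$ to $\Phi$, and the release of packet $k$ subtracts $g_{x_k}(k-1)$. A departure changes the weights, and so adds at most $D_{t-}$. If Alice releases at the instant of an arrival or a departure, we account for the release last. Between these events,~\eqref{back} telescopes to
\[
\partial_t\Phi_t=\Lambda_t(X)g_t(X)-\Lambda_t(A)g_t(A)-\mu D_t .
\]
Summing all the changes gives
\begin{equation}\label{pot}
0\le\Phi_T\le Z+\Gamma-\mu\int_0^T\one\{j(t)=0\}\,D_t\,dt,
\end{equation}
where
\[
\Gamma=\int_0^Tg_{t-}(A(t-))\big(dA-\Lambda_t(A)\,dt\big)+\int_0^TD_{t-}\big(dY-\mu\one\{j>0\}\,dt\big).
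\]
Whatever Alice does, $\Gamma$ is the final value of a martingale, with mean zero and variance at most $(1+\mu W^2)T$. When $j=0$ and $q>0$, we have $D_t\ge\sigma$ by~\eqref{sigma}. Hence~\eqref{pot} yields $Z\ge\sigma\mu V-\Gamma$. By Chebyshev's inequality, Lemma~\ref{l1} applies with $z=\sqrt{(1+\mu W^2)T/\delta}$.
\end{proof}

\section{From the Square Root Law to the Timing Capacity (Scenario 2)}\label{sc2}

In this section the function $f$ may vary with $T$, and we need bounds that are uniform in $f$. The construction has a simple motivation. A small backlog lasts for a time of order $1/s$ before it is spent on imitating Jack. Rebuilding it gently over a comparable time costs a $\chi^2$-divergence of order $s$. There are about $sT$ such periods, so Lemma~\ref{l2} allows Alice to use a fraction of order $1/(s\sqrt T)$ of them. For this to work, the transmission itself must add nothing to the divergence, although Alice's buffer is bounded and Jack reacts to it. Lemma~\ref{l4} provides such a scheme.

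We use three facts, which are proved in the Appendix. The second is a form of the coding theorem of~\cite{av}.

\begin{fact}\label{f1}
Suppose that two marked point-process laws $Q$ and $\tilde Q$ differ only in the intensity of one type of event, equal to $\phi_t$ and $\tilde\phi_t$ respectively. Suppose that $\phi_t\le2\tilde\phi_t$ and $\int(\phi_t-\tilde\phi_t)^2/\tilde\phi_t\,dt\le x$ on every path, with $0/0=0$. Then $\chi^2(Q\|\tilde Q)\le e^x-1$.
\end{fact}

\begin{fact}\label{f2}
Let $0<r_1<\ln\mu$, $\beta>0$ and $j_*\in\mathbb N$. For all large $\nu$, a codebook of $\lceil e^{r_1\nu}\rceil$ independent unit-rate Poisson processes on $[0,\nu]$ has a decoder with the following property. If any one codeword is fed to the queue, from any initial length at most $j_*$, the decoder identifies it from the departures in $[0,\nu]$ with probability at least $1-\beta$, averaged over the codebook.
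\end{fact}

\begin{fact}\label{f3}
Under $H_0$ in Scenario~2, for all $t$ and all integers $i,B\ge0$,
\[
\Pp_0(j(t)\ge i)\le\rho^i,\qquad \E_0\big[1-\Lambda_t(X(t)+B)\big]\le C_Bs,\qquad\text{where }C_B=\frac{\mu^Be^{R(\mu-1)}}{1-\rho}.
\]
\end{fact}

\begin{lem}\label{l4}
Consider Scenario~2, and let $0<r<\ln\mu$. There are positive constants $c$ and $L_0$, depending only on $r,\mu,R,\epsilon,\zeta$, such that
\[
\ln M^*(T)\ge r\min\{T,\ c\sqrt T/s\}\qquad\text{whenever }\min\{T,1/s\}\ge L_0 .
\]
\end{lem}

\begin{proof}
\textbf{Construction}: Fix $r_1\in(r,\ln\mu)$. Choose $\beta\in(0,\epsilon)$ so small that
\begin{equation}\label{beta}
\beta+20\sqrt\beta\le\zeta,\qquad(1-\beta)(1-3\beta)\big((1-2\sqrt\beta)r_1-\beta\big)\ge r .
\end{equation}
Then choose, in this order:
\begin{itemize}
\item an integer $j_*$ with $\rho^{j_*}\le\beta$;
\item a block length $\nu\ge1/\beta$ for which Fact~\ref{f2} holds;
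\item an integer $B$ with $2(2\nu+1)/(B+1)\le\beta$;
\item a number $K$ such that a Poisson variable of mean $K/2$ is less than $B$ with probability at most $\beta$.
\end{itemize}
Put $c_1=\beta^2/C_B$ and $c_2=\beta^{3/2}/(\sqrt3K)$. None of these constants depends on $f$ or $T$.

Divide $[0,T]$ into $m=\max\{1,\lceil sT/c_1\rceil\}$ slots of length $L=T/m$. Then
\begin{equation}\label{Lb}
\tfrac12\min\{T,c_1/s\}\le L\le c_1/s .
\end{equation}
Set
\[
\ell=\beta L,\qquad\eta=K/\ell,\qquad k=\lfloor(L-2\ell)/\nu\rfloor,\qquad p=\min\{1,c_2L/\sqrt T\}.
\]
We take $L_0$ so large that $\ell\ge\nu$, $\eta\le1/2$, $3K^2/\ell\le\beta^2$ and $c_2\sqrt T\ge\beta^{-3}$.

The key makes each slot active independently with probability $p$. A slot consists of two phases of length $\ell$, then $k$ blocks of length $\nu$, and then an unused remainder. For each block, the key contains an independent codebook from Fact~\ref{f2}. Let $m'=\lceil(1-\beta)pm\rceil$ and $n_o=m'k$. Alice encodes her message with an outer code of length $n_o$ over $\lceil e^{r_1\nu}\rceil$ symbols, whose minimum distance exceeds $2\sqrt\beta\,n_o$. She assigns the symbols to the blocks of the first $m'$ active slots, and a fixed symbol to the blocks of any later active slots.

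Alice's backlog will never exceed $B$. Write
\[
b=\Lambda_t(X),\qquad a=\Lambda_t(A),\qquad\kappa=\Lambda_t(X+B),
\]
with the counts taken just before $t$. Then $\kappa\le a\le b$, and both $\kappa$ and $b$ are functions of Willie's record. Alice labels each arrival \emph{regular} with probability $\kappa/a$, so regular arrivals have intensity $\kappa$. At all times, she forwards the other arrivals and releases buffered packets at rate $b-a$. We call both of these events \emph{irregular releases}. Their total intensity is $b-\kappa$, whatever the value of $q$. All other releases are called regular. Cover mode amounts to forwarding the regular arrivals as well.

In an active slot Alice proceeds as follows.
\begin{enumerate}
\item \emph{Draining.} For a time $\ell$, she forwards the regular arrivals and, while $q>0$, makes extra releases at rate $\eta\kappa$. The phase fails if $q>0$ at its end.
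\item \emph{Buffering.} She draws $J$ uniformly from $\{0,\dots,B\}$ and counts \emph{ticks} for a time $\ell$. While there have been fewer than $J$ ticks, she keeps each regular arrival with probability $\eta$ and forwards it otherwise; each kept packet is a tick. After that, she forwards all regular arrivals and generates dummy ticks at rate $\eta\kappa$. The phase fails if it ends with fewer than $B$ ticks.
\item \emph{Transmission.} During the $k$ blocks, she keeps a regular arrival if $q<B$ and forwards it if $q=B$. At each point of the current codeword, she tosses a coin with success probability $\kappa$. On success, she releases a packet if $q>0$.
\end{enumerate}
She \emph{aborts} if a phase fails, or if an irregular release occurs during the second or third phase. After an abort or after the last block, she is in cover mode until the next active slot. Note that $q=J$ when transmission starts.

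Bob does not need to know about aborts. He applies the decoder of Fact~\ref{f2} to each block of the first $m'$ active slots, and then chooses the nearest outer codeword.

\textbf{Analysis}: (\emph{Covertness}) Fix the past of an active slot. Let $Q$ be the law of all events in the slot. Define an \emph{ideal} law $\tilde Q$ by changing only the intensity of forwarded regular arrivals:
\begin{itemize}
\item during draining, while $q>0$, from $\kappa$ to $(1-\eta)\kappa$;
\item during buffering, while there have been fewer than $J$ ticks, from $(1-\eta)\kappa$ to $\kappa$.
\end{itemize}
The ideal law is only a tool for the analysis and need not respect Jack's rule. Fact~\ref{f1} applies with $x=2\eta^2\ell+\eta^2\ell=3K^2/\ell$, so
\begin{equation}\label{chi}
\chi^2(Q\|\tilde Q)\le6K^2/\ell\le2\beta^2 .
\end{equation}

We claim that under $\tilde Q$ the record has exactly its conditional law under $H_0$. Enlarge the record by revealing all events of the draining phase, the tick times, and which releases are irregular. The enlarged record determines whether Alice has aborted. Departures always have intensity $\mu\one\{j>0\}$. Outside the transmission phase, releases have total intensity $b$ under $\tilde Q$, whatever the hidden variables.

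During buffering, regular releases, irregular releases and ticks have intensities $\kappa$, $b-\kappa$ and $\eta\kappa$. None of these depends on $J$. Hence, when transmission starts, $q=J$ is uniform given the enlarged record.

During transmission, the codeword points form a unit-rate Poisson process independent of the earlier events, because the codebooks are fresh. Until an abort, let $u_t(i)$ be the joint density of the enlarged record and of the event $q=i$. Between recorded events,
\[
\partial_tu_t(i)=\kappa\one\{i>0\}\big(u_t(i-1)-u_t(i)\big)-\big(b+\mu\one\{j>0\}\big)u_t(i),\qquad0\le i\le B .
\]
At a regular release, $u(i)$ is replaced by $\kappa u(i+1)$ for $i<B$, and $u(B)$ is replaced by $\kappa u(B)$. At a departure, $u$ is multiplied by $\mu$. Each of these operations maps constant vectors to constant vectors. So $q$ remains uniform given the enlarged record, and the conditional release intensity is
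\[
\kappa\frac{B}{B+1}+\kappa\frac1{B+1}+(b-\kappa)=b .
\]
Thus $X$ and $Y$ have intensities $\Lambda_t(X)$ and $\mu\one\{j>0\}$ throughout the slot. These are functions of the record itself, and they are the intensities under $H_0$. This proves the claim.

By~\eqref{chi} and data processing, Lemma~\ref{l2} applies with $\chi=6K^2/\ell$. The total variation distance between the two laws of the record is therefore at most
\begin{equation}\label{tv}
p\sqrt{3mK^2/\ell}=\frac{pK}{L}\sqrt{3T/\beta}\le\beta<\epsilon .
\end{equation}

(\emph{Reliability}) Fix a block, and condition on its slot being active. This does not change the law of the past. Let $\tilde\Pp$ combine the true past with the ideal law in this slot. By~\eqref{chi}, the true law is within total variation distance $\beta$ of $\tilde\Pp$. This remains so when the slot's codebooks and the server's clock are included, since the likelihood ratio is unchanged. By the claim and~\eqref{tv}, the law under $\tilde\Pp$ of the record up to the end of the slot is within $\beta$ of its law under $\Pp_0$. We bound the probabilities of five events under $\tilde\Pp$.

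$\mathcal E_1$: \emph{the integral of $1-\kappa$ over the slot exceeds $\beta$, or $j>j_*$ at the start of the block.} This event is determined by the record. By Fact~\ref{f3} and~\eqref{Lb}, its probability under $\Pp_0$ is at most $C_BsL/\beta+\rho^{j_*}\le2\beta$. Hence $\tilde\Pp(\mathcal E_1)\le3\beta$.

$\mathcal E_2$: \emph{the slot contains an irregular release or an unsuccessful coin toss at a codeword point.} These occur with total intensity at most $2(1-\kappa)$. Stopping when the integral of $1-\kappa$ reaches $\beta$ gives $\tilde\Pp(\mathcal E_2\setminus\mathcal E_1)\le2\beta$.

$\mathcal E_3$: \emph{draining or buffering fails.} Outside $\mathcal E_1\cup\mathcal E_2$, either failure requires a process of intensity $\eta\kappa$ to have fewer than $B$ points while its integrated intensity reaches $\eta(\ell-\beta)\ge K/2$. By a time change and the choice of $K$, $\tilde\Pp(\mathcal E_3\setminus(\mathcal E_1\cup\mathcal E_2))\le2\beta$.

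$\mathcal E_4$: \emph{$q$ takes the value $0$ or $B$ during the block, before any abort.} If Alice has not aborted by the start of the block, $q$ is uniform there. Given everything up to that time, the number of regular arrivals and codeword points in the block is dominated by a Poisson variable of mean $2\nu$. Hence $\tilde\Pp(\mathcal E_4)\le2(2\nu+1)/(B+1)\le\beta$.

$\mathcal E_5$: \emph{$j\le j_*$ at the start of the block, and the decoder would err if the queue, with its actual initial length and clock, were fed exactly the codeword.} By Fact~\ref{f2}, $\tilde\Pp(\mathcal E_5)\le\beta$.

Outside $\mathcal E_1\cup\dots\cup\mathcal E_4$, Alice's releases in the block are exactly the points of the codeword. So the block is decoded wrongly with probability at most $9\beta$ under $\tilde\Pp$, and at most $10\beta$ under the true law.

The expected number of wrong blocks in active slots is thus at most $10\beta pmk\le20\beta n_o$. By Markov's inequality, more than $\sqrt\beta\,n_o$ blocks are wrong with probability at most $20\sqrt\beta$. If $p=1$, there are at least $m'$ active slots. If $p<1$, then $pm=c_2\sqrt T$, and by Chebyshev's inequality there are fewer than $m'$ with probability at most $1/(\beta^2pm)\le\beta$. By~\eqref{beta}, the scheme is $\zeta$-reliable.

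(\emph{Number of Covert Bits}) The Gilbert--Varshamov bound provides an outer code with
\[
\ln M\ge n_o\big((1-2\sqrt\beta)r_1\nu-\ln2\big).
\]
We have $\ln2\le\beta\nu$ and $n_o\nu\ge(1-\beta)(1-3\beta)pT$, so~\eqref{beta} gives $\ln M\ge rpT$. Finally,~\eqref{Lb} and $c_2\sqrt T\ge2$ give $pT\ge\min\{T,c\sqrt T/s\}$ with $c=c_1c_2/2$.
\end{proof}

\begin{thm}\label{t2}
Consider Scenario~2, and suppose that $R=0$ or that $f$ is a sliding window. There are positive constants $c,C,T_0$, depending on $\lambda,\mu,R,\epsilon,\zeta$ but not on $f$, such that for $T\ge T_0$,
\[
c\min\Big\{\lambda T,\frac{\sqrt{\lambda T}}s\Big\}\le\ln M^*(T)\le C\min\Big\{\lambda T,\frac{\sqrt{\lambda T}}s\Big\}.
\]
The lower bound holds for every $f$ and every $R\ge0$.
\end{thm}

\begin{proof}
\emph{(Achievability)} Take $r=\frac12\ln\mu$ in Lemma~\ref{l4}. That lemma covers $1/s\ge L_0$. If $1/s<L_0$, then $\sqrt T/s<L_0\sqrt T$, and Lemma~\ref{l3} suffices.

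\emph{(Converse)} We first prove the bound $C\sqrt T/s$ for $s>0$. Let $\theta=1-s$ and $w_n=h_n/h_0$. Since $f$ is nonincreasing, $1=w_0\ge w_1\ge\dots>0$. From~\eqref{sdef} we have $h_n=1+\rho f(n)h_{n+1}$ and $\theta=\sum_n\pi_nf(n)=\mu(1-1/h_0)$. Therefore
\begin{equation}\label{pois}
f(n)w_{n+1}+\mu(1-w_n)=\theta,\qquad n\ge0 .
\end{equation}
The case $n=0$ gives $w_1=\theta$. Hence $1-w_n\ge s$ for all $n\ge1$.

To account for the acknowledgment delay, define for $n\ge Y(t)$
\[
e_t(n)=w_{n-Y(t)+1}\big(f(n-Y(t))-\Lambda_t(n)\big)\ge0 .
\]
If $R=0$, this vanishes for almost every $t$. For a sliding window, $X(t)<A(t)$ means that the window has already admitted packet $X(t)+1$. Then $\Lambda_t(X(t))=1$ and $e_t(X(t))=0$. In both cases, $e_t(A(t))\ge e_t(X(t))$ for almost every $t$.

Let $N=A-Y$ and $U=Y+\sum_{n=1}^{N}w_n$. An arrival increases $U$ by $w_{N+1}$, and a departure increases it by $1-w_N$. Under either hypothesis,~\eqref{pois} shows that the drift of $U$ is
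\[
\Lambda_t(A)w_{N+1}+\mu\one\{j>0\}(1-w_N)=\theta-e_t(A)-\mu\one\{j=0\}(1-w_N).
\]
The martingale part $\Gamma_t$ of $U$ satisfies $\E\Gamma_T^2\le(1+\mu)T$. Willie's statistic is
\[
Z=\theta T-Y(T)-\int_0^Te_t(X(t))\,dt .
\]
Under $H_0$, we have $N=j$ and $Z=U(T)-Y(T)-\Gamma_T\le j(T)-\Gamma_T$. Under $H_1$, the inequalities $Y\le U$, $e_t(X)\le e_t(A)$ and $1-w_N\ge s\one\{N>0\}$ give
\[
Z\ge s\mu V-\Gamma_T .
\]
By Chebyshev's inequality and Fact~\ref{f3}, Lemma~\ref{l1} applies with $\sigma=s$ and $z=C'\sqrt T$, where $C'$ depends only on $\mu$ and $\delta$. Since $s\le1$, this gives $\ln M\le C\sqrt T/s$.

For the bound $CT$, repeat the proof of~\eqref{com} with a different reference law, in which $Y$ is a unit-rate Poisson process and Jack follows his rule. The ratio of the densities is now either zero or $e^{\iota}$, where
\begin{equation}\label{iota}
\iota=Y(T)\ln\mu+T-\mu\int_0^T\one\{j>0\}\,dt .
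\end{equation}
Hence $\ln M\le\gamma+\ln(1/\delta)$ whenever $\Pp_1(\iota>\gamma)\le\epsilon+2\delta$. As $Y(T)$ is dominated by a Poisson variable of mean $T$, we may take $\gamma=(2\ln\mu+1)T$ for large $T$.
\end{proof}

\emph{Remark.} When $R=0$, the converse also holds against a warden who sees only Alice's output, as in~\cite{poisson}. Let him accept $H_0$ if $\sup_{t\le T}|X(t)-\theta t|\le z$, where $z$ is a large multiple of $\sqrt T$. Under $H_0$, $|X(t)-\theta t|\le|\Gamma_t|+j(t)$. Doob's inequality and domination of $j$ by a stable $M/M/1$ queue then make his false alarm probability small. Next, $Y(T)\ge\inf_{u\le T}\{X(u)+S(T)-S(u)\}$ and $\theta<\mu$. So acceptance implies $Z\le z+2\sup_{t\le T}|S(t)-\mu t|$, which is $\mathcal O(\sqrt T)$ in probability, and the proof of Lemma~\ref{l1} applies as before.

\begin{thm}\label{t3}
Consider Scenario~2 with $\lambda,\mu,R$ fixed and with $f$ depending on $T$. If $s\sqrt{\lambda T}\to0$, then
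\[
\frac{\ln M^*(T)}{T}\longrightarrow\lambda\ln\frac\mu\lambda .
\]
For sliding windows of size $W_T$,
\[
\lim_{T\to\infty}\frac{\ln M^*(T)}T=
\begin{cases}
\lambda\ln(\mu/\lambda)&\text{if }W_T-\frac12\log_{\mu/\lambda}(\lambda T)\to+\infty,\\[2pt]
0&\text{if }W_T-\frac12\log_{\mu/\lambda}(\lambda T)\to-\infty.
\end{cases}
\]
\end{thm}

\begin{proof}
\emph{(Achievability)} Suppose that $s\sqrt T\to0$. For each $r\in(0,\ln\mu)$, Lemma~\ref{l4} gives $\ln M^*(T)\ge rT$ for all large $T$.

\emph{(Converse)} Since $s\to0$, Fact~\ref{f3} with $B=0$ shows that $X(T)/T$ and $Y(T)/T$ tend to $1$ in probability under $H_0$. By covertness, $Y(T)=T+o(T)$ with probability at least $1-\epsilon-o(1)$ under $H_1$. The difference $Y(T)-\mu\int_0^T\one\{j>0\}\,dt$ has mean zero and variance at most $\mu T$. By~\eqref{iota}, $\iota\le T\ln\mu+o(T)$ with probability at least $1-\epsilon-o(1)$. Hence $\ln M^*(T)\le T\ln\mu+o(T)$.

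For a sliding window,~\eqref{swin} gives $(1-\rho)\rho^{W_T}\le s\le\rho^{W_T}$. In the first case $s\sqrt T\to0$. In the second case $s\sqrt T\to\infty$, and Theorem~\ref{t2} gives the limit zero.
\end{proof}

\section{Conclusion}\label{concl}

We have studied covert timing through an exponential server when the overt source responds to acknowledgments. Every bounded-window rule in our model reduces the covert throughput to order $\sqrt{\lambda T}$. For $\lambda<\mu$, and for either a sliding window or a monotone rate function with instantaneous acknowledgments, the throughput is of order $\min\{\lambda T,\sqrt{\lambda T}/s\}$. The square root law and the linear law of~\cite{poisson} are the two ends of this formula, and the window that separates zero rate from full capacity is determined to within $\mathcal O(1)$ packets.

We have not found the exact constants in the sublinear regime, or the rate when $s\sqrt{\lambda T}$ tends to a positive limit. Our constructions assume that Alice sees the acknowledgments and has an unlimited key. Our model also excludes rules that use Jack's own sending times, such as estimates of the round-trip time, and rules that use marks set by the queue in front of Bob. These cases remain open.

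\appendix

\paragraph{Proof of Fact~\ref{f1}}
The likelihood ratio is $\mathcal L=\prod(\phi/\tilde\phi)\exp(-\int(\phi-\tilde\phi)\,dt)$, where the product runs over the events of the given type. Hence
\[
\mathcal L^2=\Big[\prod\frac{\phi^2/\tilde\phi}{\tilde\phi}\,\exp\Big(-\int\big(\phi^2/\tilde\phi-\tilde\phi\big)\,dt\Big)\Big]\exp\Big(\int\frac{(\phi-\tilde\phi)^2}{\tilde\phi}\,dt\Big).
\]
The bracket is the likelihood ratio for the intensity $\phi^2/\tilde\phi$, so its mean under $\tilde Q$ is one. Thus $\E_{\tilde Q}\mathcal L^2\le e^x$.

\paragraph{Proof of Fact~\ref{f2}}
Let $\mathcal L(i,x;y)$ be the density of the departures $y$, given the initial length $i$ and the arrivals $x$, with respect to a unit-rate Poisson process. It equals $\mu^{y(\nu)}e^{\nu-\mu t_b}$ when $y$ is feasible, where $t_b$ is the busy time, and it is zero otherwise. By Burke's theorem~\cite{burke}, the departures of a stationary $M/M/1$ queue form a Poisson process. Therefore, averaging over a Poisson input $x$,
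\[
\sum_{i\ge0}(1-\rho)\rho^i\,\E_x\mathcal L(i,x;y)=1\quad\text{for almost every }y .
\]
Fix $r_2\in(r_1,\ln\mu)$. The decoder looks for a unique codeword with $\max_{i\le j_*}\mathcal L(i,x;y)\ge e^{r_2\nu}$. By Markov's inequality, a wrong codeword passes this test with probability at most $e^{-r_2\nu}/((1-\rho)\rho^{j_*})$. The union bound over the codebook tends to zero as $\nu\to\infty$. For the true codeword and each initial length, $y(\nu)/\nu\to1$ and $\mu t_b/\nu\to1$ in probability. Hence $\nu^{-1}\ln\mathcal L\to\ln\mu$, and the true codeword passes with probability tending to one.

\paragraph{Proof of Fact~\ref{f3}}
Under $H_0$, $X$ is a thinning of a unit-rate Poisson process. So $j$ is dominated by the stationary $M/M/1$ queue fed by that process, whose length $G$ satisfies $\Pp(G\ge i)=\rho^i$. Likewise, $X(t)-Y(t-R)$ is stochastically dominated by $G+\Pi$, where $\Pi$ is an independent Poisson variable of mean $R$.

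Shifting the index of summation gives $\E[1-f(G+i)]\le\mu^i\,\E[1-f(G)]$ for $i\ge0$. Also $\E\mu^{\Pi}=e^{R(\mu-1)}$. Hence
\[
\E_0\big[1-\Lambda_t(X(t)+B)\big]\le\mu^Be^{R(\mu-1)}\,\E[1-f(G)].
\]
Let $F_i=f(0)\cdots f(i-1)$, with $F_0=1$. Then $1-f(n)\le1-F_{n+1}=\sum_{i=0}^nF_i(1-f(i))$. It follows that
\[
\E[1-f(G)]\le\sum_{i\ge0}\rho^iF_i\big(1-f(i)\big)=h_0s\le\frac{s}{1-\rho}.
\]

\end{document}
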